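# Fault Tolerant K-Center Problems with Link and Vertex Failures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known constant factor algorithms for fault tolerant $K$-center let centers fail but keep all distances fixed. We study the problem when the network fails as well. At most $K$ centers are placed in an undirected graph $G$ with edge lengths, and an adversary then deletes up to $f$ edges. Every vertex must still have $\alpha$ centers nearby, with distances measured in the damaged graph.

We obtain an approximation factor that depends on neither $f$ nor $\alpha$. It is 28 in general and 16 for $\alpha=1$, and the budget of $K$ centers is never exceeded. The running time is $|G|^{O(f+1)}$, which is polynomial for each fixed $f$. Some restriction on $f$ is necessary: assuming the Unique Games Conjecture and $P\neq NP$, no polynomial time algorithm achieves a constant factor when $f$ is part of the input. For that case we give a factor of $14f+3$, allowing costs on the centers. We also consider the failure of up to $\alpha-1$ vertices, each of which destroys both its center and the routes through it. Here we obtain a factor of $3\alpha$ in time $|G|^{O(\alpha)}$, again with costs.

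## 1. Introduction

In the basic $K$-center problem we choose at most $K$ vertices of a graph as centers, so as to minimize the largest distance from a vertex to its nearest center. An approximation factor of 2 is achievable [11], and no smaller factor is possible unless $P=NP$ [12].

Khuller, Pless and Sussmann [13], following Krumke [15], asked for placements that remain good when some centers do not respond. In their $\alpha$-all-neighbor problem every vertex needs $\alpha$ nearby centers. In the $\alpha$-neighbor problem only the vertices without a center do. They obtained factors of 3 and 2 respectively; see also Chaudhuri, Garg and Ravi [5]. Later work added capacities [6] and outliers [4].

In all of these problems the distances survive the failures. But the event that disables a fire station may also close the roads around it, and a failed server no longer forwards messages. We therefore let failures change the graph.

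Let $G=(V,E)$ be an undirected graph with $n$ vertices, $m$ edges and positive integer edge lengths. Parallel edges are allowed, and $|G|$ denotes the size of the input. For a set $F$ of edges or of vertices, $d_F$ is the shortest path distance in $G-F$. The *$K$-center problem with link failures* is

$$\min_{\mathcal S\subseteq V,\ |\mathcal S|\le K}\ \ \max_{F\subseteq E,\ |F|\le f}\ \ \max_{v\in V}\ \delta_F^{(\alpha)}(v,\mathcal S),$$

where

$$\delta_F^{(\alpha)}(v,\mathcal S)=\min_{A\subseteq \mathcal S,\ |A|=\alpha}\ \max_{a\in A} d_F(v,a).$$

The centers are chosen before the failures, and they must withstand the simultaneous loss of $f$ links and $\alpha-1$ centers. The case $f=0$ is the $\alpha$-all-neighbor problem.

The *$K$-center problem with vertex failures* is

$$\min_{\mathcal S\subseteq V,\ |\mathcal S|\le K}\ \ \max_{F\subseteq V,\ |F|<\alpha}\ \ \max_{v\in V-F}\ \min_{a\in \mathcal S-F} d_F(v,a).$$

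On a complete graph satisfying the triangle inequality, this is exactly the $\alpha$-neighbor problem.

In the versions *with costs*, each vertex has a nonnegative cost, and $K$ bounds the total cost of $\mathcal S$. We call the quantity being minimized the *radius*, and assume that its optimal value $OPT$ is positive and finite.

One set of centers now has to be good in many metrics at once. For arbitrarily many unrelated metrics, Bhatia, Guha, Khuller and Sussmann [3] showed that no finite factor is possible unless $P=NP$.

If we ask only that the radius be finite, we get source location problems. These are solvable in polynomial time, both for edge connectivity [1, 18] and for vertex connectivity to distinct sources [17]. Versions that also limit the lengths of routes were studied by Bar-Ilan, Kortsarz and Peleg [2] and by Kortsarz and Nutov [14]. Their algorithms lose a logarithmic factor in the number or cost of the centers. We know of no earlier approximation of the radius on general graphs that keeps the budget, even for a single link failure.

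### 1.1. Our Results

Our main result is that, for every fixed $f$, link failures can be handled in polynomial time with one absolute approximation factor. The table lists our bounds, none of which exceeds the budget. A † marks a factor that cannot be improved in polynomial time unless $P=NP$.

| Failures | Budget | Factor | Time | Theorem |
|---|---|---|---|---|
| $f$ links, any $\alpha$ | $K$ centers | 28 (16 if $\alpha=1$) | $\lvert G\rvert^{O(f+1)}$ | 2.8 |
| $\lfloor f/2\rfloor$ links, compared with $OPT$ for $f$ links | $K$ centers | 3 ($2^\dagger$ if $\alpha=1$) | $\lvert G\rvert^{O(f+1)}$ | 2.4 |
| $f$ links, any $\alpha$ | costs | $14f+3$ | polynomial | 2.9 |
| $\alpha-1$ vertices | costs | $3\alpha$ | $\lvert G\rvert^{O(\alpha)}$ | 3.2 |

Theorem 2.10 shows that, under the Unique Games Conjecture, a constant factor in time polynomial in both $|G|$ and $f$ would imply $P=NP$. This holds even for $\alpha=1$.

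Each failed edge can force another detour, so the usual packing of balls naturally loses a factor proportional to $f$. The same dependence was only recently removed for distance labeling, by quite different methods [10]. We avoid it by letting each ball in the packing choose its own set of failed edges, and rewarding it for the failures it leaves unused. A local search on this reward finds centers for every badly served region of large diameter. Regions of small diameter are handled by minimal cuts.

Several ingredients come from earlier work:

- The reward is modeled on Frank's subpartition bound for connectivity augmentation [9].
- Minimal cuts are used as in source location [1, 18], and the matroid in Section 3 is due to Nagamochi, Ishii and Ito [17].
- Choosing centers in $\alpha$ rounds follows [13].
- Intersecting a matroid with a family of disjoint balls follows Chen, Li, Liang and Wang [7].

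We do not claim that 16 and 28 are tight. We also leave open whether a factor independent of the number of failures is possible for vertex failures, or for link failures with costs.

## 2. K-Center Problems with Link Failures

We use the threshold method [11]. The value $OPT$ is one of at most $n^2(m+1)^f$ distances $d_F(u,v)$. In Sections 2.1 and 2.2 we try each of them as a threshold $r$. We evaluate each output by enumerating the failure sets, and keep the best one that is within the budget. It therefore suffices to analyze the run with $r=OPT$.

Delete all edges longer than $r$. This does not harm an optimal solution $S_{OPT}$, and putting the edges back cannot harm ours. Then scale so that $r=1$. From now on **every edge has length at most 1**.

Define the ball $B_F(v)=\{u : d_F(v,u)\le 1\}$. Then

$$|S_{OPT}\cap B_F(v)|\ge\alpha\qquad\text{for all } v \text{ and all } F \text{ with } |F|\le f. \tag{1}$$

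An edge *touches* a set if it has an endpoint in the set. For any $F$,

$$B_{F'}(v)=B_F(v),\quad\text{where } F' \text{ consists of the edges of } F \text{ that touch } B_F(v). \tag{2}$$

To see this, note that the first edge of $F$ on a path of length at most 1 from $v$ touches $B_F(v)$.

A set of vertices is *$s$-scattered* in a graph if all its pairwise distances exceed $s$. Infinite distances count as exceeding $s$.

**Lemma 2.1:** *Let $v$ be a vertex of a graph whose edges have length at most 1. Let $s>0$, and let $k\ge1$ be an integer. Either the component of $v$ lies within distance $(k-1)(s+1)-1$ of $v$, or there is an $s$-scattered set of $k$ vertices within distance $(k-1)(s+1)$ of $v$.*

*Proof.* If the first alternative fails, take a shortest path from $v$ of length greater than $(k-1)(s+1)-1$. Let $w_1=v$, and let $w_{i+1}$ be the first vertex of the path that is more than $s$ beyond $w_i$. Then $w_i$ is within $(i-1)(s+1)$ of $v$. For $i<k$, more than $s$ of the path remains after $w_i$, so $w_{i+1}$ exists. Subpaths of a shortest path are shortest paths, so $\{w_1,\dots,w_k\}$ is $s$-scattered. □

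In Sections 2.1 and 2.2 we put $\eta=0$ if $\alpha=1$, and $\eta=1$ otherwise. We also put $s=2+2\eta$.

### 2.1. Half of the failures

We first describe the local search. It takes a set $Y\subseteq V$ that the balls must avoid. This set is empty in Theorem 2.4 and is chosen more carefully in Section 2.2.

A *packing* is a set $P\subseteq V$ together with a set $F_u$ of at most $f$ edges for each $u\in P$. The balls $B_{F_u}(u)$ must be pairwise disjoint and disjoint from $Y$. The *value* of the packing is

$$\sum_{u\in P}\bigl(f+1-|F_u|\bigr).$$

A *move* is a pair $(F,U)$, where $F$ is a set of at most $2f$ edges and $U$ is a set of at most 4 vertices. In $G-F$, the set $U$ must be 2-scattered, at distance more than 2 from $P$, and at distance more than 1 from $Y$. The move is applied in three steps.

1. Add each $u\in U$ to $P$, with $F_u=\emptyset$.
2. For every $u\in P$, old or new, replace $F_u$ by the edges of $F_u\cup F$ that touch $B_{F_u\cup F}(u)$.
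3. Discard every $u$ with $|F_u|>f$.

An *end of $F$* is a pair consisting of an edge of $F$ and one of its endpoints. Thus $F$ has $2|F|$ ends.

**Lemma 2.2:** *Applying a move $(F,U)$ to a packing $P$ gives a packing. The value grows by at least $(f+1)|U|-N$, where $N$ is the number of ends of $F$ in $\bigcup_{u\in P\cup U}B_F(u)$.*

*Proof.* By (2), the ball of $u$ after step 2 is $B_{F_u\cup F}(u)$, where $F_u$ denotes the set before that step. This ball is contained in both $B_{F_u}(u)$ and $B_F(u)$. The first containment shows that the balls of old vertices remain disjoint from one another and from $Y$. The second, together with the distance conditions on $U$, shows that the ball of a new vertex is disjoint from all other balls and from $Y$.

Step 1 adds $(f+1)|U|$ to the value. In step 2, an edge joins $F_u$ only if it is an edge of $F$ with an end in the new ball of $u$. Since these balls are disjoint, step 2 loses at most $N$. Step 3 removes only terms that are at most zero. □

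PACKING ALGORITHM$(G,Y)$.

> **for** $j=1$ to $\alpha$ **do**
> &emsp; let $T_j$ be the empty packing.
> &emsp; **while** some move $(F,U)$, with $U$ disjoint from $T_1\cup\dots\cup T_{j-1}$, increases the value of $T_j$ **do**
> &emsp;&emsp; apply the move to $T_j$.
> **return** $T=T_1\cup\dots\cup T_\alpha$.
> **end-proc**

The sets $T_j$ are pairwise disjoint, although balls from different rounds may overlap. The value is an integer between 0 and $n(f+1)$, and $\alpha\le n$. The running time is therefore $|G|^{O(f+1)}$.

Suppose that $Y$ is a union of $p$ disjoint sets, each containing at least $\alpha$ vertices of $S_{OPT}$. By (1), each ball of $T_j$ contains $\alpha$ further vertices of $S_{OPT}$. Hence $\alpha(|T_j|+p)\le K$ for every $j$, and so

$$|T|\le K-\alpha p. \tag{3}$$

**Lemma 2.3:** *Let $|F|\le 2f$. Let $W$ be a set of at most 4 vertices that is $s$-scattered in $G-F$ and satisfies $(f+1)|W|>2|F|$. Then in $G-F$, either $W$ is within distance $1+\eta$ of $Y$, or at least $\alpha$ vertices of $T$ are within distance $2+\eta$ of $W$.*

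*Proof.* All distances are taken in $G-F$. Suppose that both alternatives fail. Since $T_1,\dots,T_\alpha$ are disjoint, some $T_j$ has no vertex within $2+\eta$ of $W$. We find a move that would have increased its value.

If $\alpha=1$, then $(F,W)$ is a move. By Lemma 2.2 it gains at least $(f+1)|W|-2|F|>0$.

Now let $\alpha\ge2$. Then $W$ is 4-scattered, more than 3 from $T_j$, and more than 2 from $Y$. Call $w\in W$ *heavy* if more than $f$ edges of $F$ touch $B_F(w)$, and let $h$ be the number of heavy vertices.

If $w$ is not heavy, then $B_F(w)$ has at least $\alpha$ vertices, by (1) and (2). Fewer than $\alpha$ of them belong to $T$, so we can choose $u_w\in B_F(w)-T$. Let $U$ be the set of chosen vertices. It is 2-scattered, more than 2 from $T_j$, more than 1 from $Y$, and disjoint from $T$. So $(F,U)$ is a move allowed in round $j$.

A heavy vertex is more than 3 from $T_j\cup U$. Its ball therefore misses every $B_F(u)$ with $u\in T_j\cup U$. The balls of the heavy vertices are disjoint, and each holds at least $f+1$ ends of $F$. Thus $N\le 2|F|-(f+1)h$ in Lemma 2.2, and the move gains at least

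$$(f+1)(|W|-h)-2|F|+(f+1)h=(f+1)|W|-2|F|>0.$$

In both cases this contradicts the termination of round $j$. □

**Theorem 2.4:** *In time $|G|^{O(f+1)}$ we can find at most $K$ centers whose radius under $\lfloor f/2\rfloor$ link failures is at most $3\,OPT$, and at most $2\,OPT$ if $\alpha=1$. Here $OPT$ is the optimal radius under $f$ link failures.*

*Proof.* Run the algorithm with $Y=\emptyset$. By (3), $|T|\le K$. For any vertex $v$ and any $F$ with $|F|\le f/2$, apply Lemma 2.3 with $W=\{v\}$. □

For each fixed $f$, a factor below 2 here is NP-hard. If every edge is replaced by $f+1$ parallel copies, failures have no effect, and the case $\alpha=1$ becomes the basic problem [12].

### 2.2. Any $\alpha$ and $f$

With $f$ failures, Lemma 2.3 applies as soon as $W$ has two vertices. What it does not cover is a region of small diameter that the adversary cuts off completely. We now provide for such regions within the same budget.

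For $X\subseteq V$, let $\partial X$ be the set of edges leaving $X$, and let $E(X)$ be the set of edges inside $X$. A nonempty set $X$ is *deficient* if $|\partial X|\le f$. A *core* is an inclusion-minimal deficient set. For $|F|\le f$, every component of $G-F$ is deficient and therefore contains a core.

**Lemma 2.5:** *The cores are pairwise disjoint, and each contains at least $\alpha$ vertices of $S_{OPT}$. Suppose a core $X$ is partitioned into nonempty sets $Q$ and $R$, with $e$ edges between them. Then $e>f/2$ and $e>|\partial R\cap\partial X|$.*

*Proof.* Suppose distinct cores $X$ and $X'$ intersect. Then $X-X'$ and $X'-X$ are nonempty proper subsets of cores, so neither is deficient. This contradicts the standard inequality

$$|\partial(X-X')|+|\partial(X'-X)|\le|\partial X|+|\partial X'|\le 2f.$$

For $v\in X$ we have $B_{\partial X}(v)\subseteq X$, so (1) gives the second claim.

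Finally, neither $Q$ nor $R$ is deficient. Hence $2e+|\partial X|=|\partial Q|+|\partial R|>2f$, which gives $e>f/2$. Also

$$e+|\partial Q\cap\partial X|=|\partial Q|>f\ge|\partial Q\cap\partial X|+|\partial R\cap\partial X|,$$

which gives the last inequality. □

The cores can be found in polynomial time. A set $A\ne V$ contains a deficient set exactly when some vertex of $A$ can be separated from $V-A$ by at most $f$ edges, and this is a minimum cut computation. We shrink a deficient set $X$ by applying this test to the sets $X-\{x\}$, until $X$ is a core. We then repeat on the vertices outside the cores already found.

Call a core $X$ *compact* if

$$(f+1)|W|\le 2(f+|F|) \tag{4}$$

holds for every $F\subseteq E(X)$ with $|F|\le f$, and every $W\subseteq X$ that is $s$-scattered in $G[X]-F$. Any $W$ of size 4 violates (4). It therefore suffices to test sets with $|W|\le4$, which takes time $|G|^{O(f+1)}$.

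**Lemma 2.6:** *Let $X$ be a compact core, let $|F|\le f$, and let $H=G[X]-F$.*

*(a) $H$ has no $s$-scattered set of 4 vertices. If $H$ is connected, its diameter is at most $3s+2$.*

*(b) If $|F\cap E(X)|\le f/2$, then $H$ is connected and has diameter at most $2s+1$.*

*(c) If $H$ is disconnected, each of its components has diameter at most $2s+1$.*

*Proof.* Inequality (4) gives $|W|\le3$ for every $s$-scattered set $W$ in $H$. So (a) follows from Lemma 2.1 with $k=4$.

In (b), connectivity follows from Lemma 2.5. The right side of (4) is at most $3f$, so $|W|\le2$, and we apply Lemma 2.1 with $k=3$.

In (c), an $s$-scattered triple in one component could be extended by a vertex of another component, contrary to (a). Again we apply Lemma 2.1 with $k=3$. □

LINK-FAILURE $K$-CENTER ALGORITHM$(G)$.

> let $Y$ be the union of the compact cores.
> let $Z$ consist of $\alpha$ arbitrary vertices from each compact core.
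> $T=$ PACKING ALGORITHM$(G,Y)$.
> **return** $\mathcal S=Z\cup T$.
> **end-proc**

The algorithm takes no explicit action for the cores that are not compact. The next lemma shows that the local search supplies them anyway.

**Lemma 2.7:** *We have $|\mathcal S|\le K$, and every core contains at least $\alpha$ vertices of $\mathcal S$.*

*Proof.* If there are $p$ compact cores, then $|Z|=\alpha p$. So the size bound follows from (3) and Lemma 2.5.

Each compact core contains $\alpha$ vertices of $Z$. Let $X$ be any other core, and let $F$ and $W$ violate (4), with $|W|\le4$. Put $F'=F\cup\partial X$. Then $|F'|\le 2f$ and $(f+1)|W|>2|F'|$.

No path in $G-F'$ leaves $X$. Hence $W$ is $s$-scattered in $G-F'$ and cannot reach $Y$. By Lemma 2.3, at least $\alpha$ vertices of $T$ are reachable from $W$, and these lie in $X$. □

**Theorem 2.8:** *The above algorithm solves the $K$-center problem with link failures with an approximation factor of 28 for all $\alpha$ and $f$, and with a factor of 16 for $\alpha=1$. It uses at most $K$ centers and runs in time $|G|^{O(f+1)}$.*

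*Proof.* Fix a set $F$ of at most $f$ edges and a vertex $v$. We show that $\alpha$ centers are within distance $6s+4$ of $v$ in $G-F$. This bound is 16 for $s=2$ and 28 for $s=4$. Unless stated otherwise, distances are taken in $G-F$.

The component of $v$ contains a core, and hence $\alpha$ centers. We may therefore assume that it has a vertex farther than $6s+4$ from $v$. In particular, Lemma 2.1 supplies scattered sets for $k=2$ and for $k=4$.

*Case 1: $G[X]-F$ is connected for every compact core $X$.*

Take an $s$-scattered pair $W$ within $s+1$ of $v$. Since $2(f+1)>2|F|$, Lemma 2.3 applies. One possibility is that $\alpha$ vertices of $T$ are within $s+3+\eta$ of $v$. The other is that some compact core has a vertex within $s+2+\eta$ of $v$. By Lemma 2.6(a), the centers of that core are then within $4s+4+\eta$ of $v$. Both bounds are at most $6s+4$.

*Case 2: $G[X]-F$ is disconnected for some compact core $X$.*

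By Lemma 2.5, more than $f/2$ edges of $F$ lie inside $X$. So Lemma 2.6(b) applies to every other compact core.

Suppose first that every component of $G[X]-F$ has a vertex within $4s+3$ of $v$. By Lemma 2.6(c), all of $X$ is then within $6s+4$ of $v$, and we are done.

Otherwise, let $Q$ be a component of $G[X]-F$ at distance more than $4s+3$ from $v$, and let $R=X-Q$. Take an $s$-scattered set of four vertices within $3s+3$ of $v$. Each of the four is more than $s$ from $Q$. At most two of them lie in $R$, since three of them and a vertex of $Q$ would contradict Lemma 2.6(a). Hence two of them lie outside $X$. Let $W$ be this pair.

We now change the failure set. All edges between $Q$ and $R$ belong to $F$. Obtain $F'$ from $F$ by removing these edges and adding the edges of $\partial R\cap\partial X$. By Lemma 2.5, $|F'|<|F|\le f$.

We claim that every path of length at most $s$ that starts in $W$ in $G-F'$ avoids $X$ and is a path of $G-F$. The edges of $F-F'$ lie inside $X$. So the path is a path of $G-F$ up to and including its first vertex in $X$, if it has one. That vertex is not in $R$, because $\partial R\cap\partial X\subseteq F'$. It is not in $Q$, because $W$ is more than $s$ from $Q$. This proves the claim.

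The claim shows that $W$ is $s$-scattered in $G-F'$, so Lemma 2.3 applies to $F'$ and $W$. Since $2+\eta\le s$, the paths that the lemma provides avoid $X$ and exist in $G-F$. One possibility is that $\alpha$ vertices of $T$ are within $3s+5+\eta$ of $v$. The other is that a compact core different from $X$ has a vertex within $3s+4+\eta$ of $v$. By Lemma 2.6(b), its centers are then within $5s+5+\eta$ of $v$. Both bounds are at most $6s+4$. □

### 2.3. Any $\alpha$ and $f$ with costs

If a factor linear in $f$ is acceptable, we can allow costs and avoid enumerating failure sets.

For an integer threshold $r\ge1$, delete the long edges and scale as before. Compute the cores and a maximal family of pairwise disjoint balls $B_\emptyset(u)$. Find a cheapest set $\mathcal S$ with at least $\alpha$ vertices in each core and in each ball of the family. Both families consist of disjoint sets, so $V-\mathcal S$ is a maximum cost common independent set of two partition matroids. Such a set can be found in polynomial time [8]. The threshold *succeeds* if $\mathcal S$ exists and costs at most $K$.

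**Theorem 2.9:** *The $K$-center problem with link failures and costs has a $(14f+3)$-approximation that runs in polynomial time, even when $\alpha$ and $f$ are part of the input.*

*Proof.* Every $r\ge OPT$ succeeds, since $S_{OPT}$ satisfies all the constraints. Binary search finds a successful $r$ such that $r=1$ or $r-1$ fails. Then $r\le OPT$. It remains to bound the radius in units of $r$.

Fix $v$ and $F$ with $|F|\le f$. The component of $v$ in $G-F$ contains a core, and hence $\alpha$ centers. By Lemma 2.1, we may assume that $G-F$ has a 6-scattered set of $2f+1$ vertices within $14f$ of $v$.

The neighborhoods of radius 3 of these vertices in $G-F$ are disjoint, and $F$ has at most $2f$ ends. So one of these vertices, $w$, has a neighborhood that no edge of $F$ touches. As in (2), $w$ has the same neighborhood of radius 3 in $G$.

By maximality, $B_\emptyset(w)$ meets a ball of the family, and that ball lies in this neighborhood. Its $\alpha$ centers are within $14f+3$ of $v$ in $G-F$. □

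### 2.4. Hardness for unbounded $f$

We use Lee's bicriteria hardness of length-bounded edge cuts in undirected graphs [16, Theorem 1.4], in the gap form that his reduction establishes.

> *Assume the Unique Games Conjecture, and fix a constant $M$. A Boolean formula $\phi$ can be mapped in polynomial time to an undirected multigraph $H$ with edge lengths, vertices $a,b$, and positive integers $k\le|E(H)|$ and $\ell$, with the following properties. If $\phi$ is satisfiable, deleting some $k$ edges makes the distance from $a$ to $b$ at least $\ell$. Otherwise, after deleting any $Mk$ edges, this distance is at most $\ell/M$.*

Two difficulties separate this statement from our problem. Every vertex of $H$ needs service, and an approximation algorithm returns only a placement, without its radius. The proof deals with both.

**Theorem 2.10:** *Assume the Unique Games Conjecture and $P\ne NP$. When $f$ is part of the input, the $K$-center problem with link failures has no polynomial time constant factor approximation, even for $\alpha=1$.*

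*Proof.* Suppose there is a $\rho$-approximation, and fix an integer $M>4\rho$. Given formulas $\phi_1,\dots,\phi_M$, we show how to find an index $i$ in polynomial time such that

$$\text{if }\phi_i\text{ is satisfiable, then so is some }\phi_j\text{ with }j\ne i. \tag{5}$$

Apply Lee's reduction to each formula, obtaining graphs $H_i$ with parameters $k_i$. Scale the lengths so that $\ell=1$ in each graph. Replace each edge of $H_i$ by $\prod_{j\ne i}k_j$ parallel copies, so that all the graphs have the same parameter $k=\prod_j k_j$. Put $f=Mk$.

For each $i$, connect $M$ copies of $H_i$ in series. The result is a *chain* with terminals $x_0,\dots,x_M$, in which copy $q$ has $a=x_{q-1}$ and $b=x_q$. Join $x_{q-1}$ to every other vertex of copy $q$ by $f+1$ parallel edges of length 1. These connections survive any $f$ failures. Let $G$ be the disjoint union of the $M$ chains, and let $K=2M-1$. (All lengths can be rescaled to integers.)

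If $\phi_i$ is unsatisfiable, consecutive terminals of its chain stay within $1/M$ of each other under any $f$ failures. One center at $x_0$ then serves the whole chain within distance 2.

If $\phi_i$ is satisfiable, deleting $k$ edges from each copy makes the distance from $x_0$ to $x_M$ at least $M$. Nevertheless, centers at $x_0,\dots,x_{M-1}$ always serve the chain within distance 1.

Run the $\rho$-approximation on $G$, and let $i$ be a chain that receives at most one center. Suppose $\phi_i$ is the only satisfiable formula. Then $OPT\le2$, using $M$ centers on chain $i$ and one on each other chain. But the returned solution has radius at least $M/2>2\rho$, a contradiction. This proves (5).

We can now decide the satisfiability of any formula $\phi$. Maintain a list of fewer than $M$ restrictions of $\phi$, such that $\phi$ is satisfiable exactly when some member of the list is. Set the next variable in both ways, which doubles the list. While the list has at least $M$ members, apply (5) to any $M$ of them and discard the one selected. This preserves the invariant. When all variables have been set, evaluate the remaining formulas. The procedure takes polynomial time, so $P=NP$. □

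## 3. K-Center Problems with Vertex Failures

We now let $F$ be a set of fewer than $\alpha$ vertices, and we allow costs. There are $n^{O(\alpha)}$ candidate thresholds. As before, we analyze $r=OPT$, delete the longer edges, and scale so that $r=1$.

A *ball* is a set $B_F(v)=\{u\in V-F: d_F(v,u)\le1\}$ with $|F|<\alpha$ and $v\notin F$. Every ball meets $S_{OPT}$. The subgraph induced by a ball has diameter at most 2, since it contains the shortest paths from $v$ that define the ball.

Let $\Gamma(X)$ be the set of vertices outside $X$ that have a neighbor in $X$. Call $I\subseteq V$ *independent* if $|\Gamma(X)|\ge\alpha$ for every nonempty $X\subseteq I$. The following structure is due to Nagamochi, Ishii and Ito [17]; we include a short proof.

**Lemma 3.1:** *The independent sets form a matroid. The set $V-\mathcal S$ is independent if and only if $\mathcal S$ meets every component of $G-F$ for every $F$ with $|F|<\alpha$.*

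*Proof.* Let $C$ and $C'$ be distinct minimal dependent sets, and let $x\in C\cap C'$. By minimality, $|\Gamma(C)|$ and $|\Gamma(C')|$ are at most $\alpha-1$, and $|\Gamma(C\cap C')|\ge\alpha$. The function $|\Gamma(\cdot)|$ is submodular, so $|\Gamma(C\cup C')|\le\alpha-2$. Hence the nonempty set $(C\cup C')-\{x\}$ has at most $\alpha-1$ outside neighbors, and is dependent. This is the circuit elimination axiom.

If a component $X$ of $G-F$ misses $\mathcal S$, then $\Gamma(X)\subseteq F$, so $V-\mathcal S$ is dependent. Conversely, suppose a nonempty $X\subseteq V-\mathcal S$ has $|\Gamma(X)|<\alpha$. Then $X$ is a union of components of $G-\Gamma(X)$, all of which miss $\mathcal S$. □

A failed vertex can be adjacent to any number of balls, so the count of ends in Lemma 2.2 is no longer available. We count the balls themselves instead.

VERTEX-FAILURE $K$-CENTER ALGORITHM$(G)$.

> $\mathcal B=\emptyset$.
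> **while** there are a set $F$ with $|F|<\alpha$ and a 2-scattered set $U$ of $\alpha$ vertices in $G-F$, such that every ball of $\mathcal B$ that meets $\bigcup_{u\in U}B_F(u)$ also meets $F$ **do**
> &emsp; remove from $\mathcal B$ the balls that meet $F$.
> &emsp; add to $\mathcal B$ the balls $B_F(u)$ for $u\in U$.
> **return** a cheapest set $\mathcal S$ that meets every ball of $\mathcal B$ and has $V-\mathcal S$ independent.
> **end-proc**

**Theorem 3.2:** *The above algorithm solves the $K$-center problem with vertex failures and costs with an approximation factor of $3\alpha$. It stays within the budget and runs in time $|G|^{O(\alpha)}$.*

*Proof.* The balls of $\mathcal B$ remain pairwise disjoint. Each iteration therefore removes at most $\alpha-1$ balls and adds $\alpha$, so there are at most $n$ iterations.

In the last step, $V-\mathcal S$ must be independent in the matroid of Lemma 3.1. It must also contain at most $|B|-1$ vertices of each $B\in\mathcal B$, which is a partition matroid constraint. Independence can be tested by enumerating $F$, so weighted matroid intersection [8] finds $\mathcal S$ within the stated time. The set $S_{OPT}$ satisfies both constraints, and hence $\mathcal S$ costs at most $K$.

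Fix $F$ with $|F|<\alpha$ and $v\notin F$. By Lemma 3.1, the component of $v$ in $G-F$ contains a center. If this component lies within $3\alpha$ of $v$, we are done.

Otherwise, Lemma 2.1 gives a 2-scattered set $U$ of $\alpha$ vertices within $3(\alpha-1)$ of $v$ in $G-F$. Since the loop has ended, some $B\in\mathcal B$ avoids $F$ and meets $B_F(u)$ for some $u\in U$. The subgraph induced by $B$ survives in $G-F$, has diameter at most 2, and contains a center. That center is within $3(\alpha-1)+1+2=3\alpha$ of $v$. □
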